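# Entangling Gates versus Copies in the Certification of Typical Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolerant certification of a Haar-typical $n$-qudit pure state with product measurements takes $\Theta(n^r)$ copies, where Cao and Bai determined the integer $r$ from the fidelity thresholds. We determine how far entangling gates at readout can lower this cost. The local dimension $d$ and the thresholds are fixed, and copies are measured one at a time. Without feed-forward within a copy, a budget of $m\le n$ two-qudit gates per copy gives optimal copy complexity $\Theta(\min\{n,(n/m)^2\}^r)$. The lower bound allows any connectivity and depth. The upper bound needs only two layers of nearest-neighbor controlled-phase gates on a line, whatever the thresholds. One layer on a line is not enough: its exponent grows without bound as the normalized gap between the thresholds closes. If instead the outcomes on $n-k$ individually measured qudits may select one joint measurement on the other $k$, the optimal copy complexity is $\Theta(1+n^r/d^k)$.

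**Introduction.**—An experiment that aims at a pure state must decide from finitely many copies whether its output is good enough. A tolerant test passes every state whose fidelity with the target is at least $a$ and fails every state whose fidelity is at most $b$. It spends two resources: copies of the state, and entangling gates in the readout circuit. Projecting onto the target keeps the number of copies independent of the system size, but a generic target then requires exponentially many gates.

At the other extreme, Huang, Preskill, and Soleimanifar certified almost all targets without entangling gates [2], and Gupta, He, and O'Donnell treated all targets by adaptive single-qubit measurements [3]. Both results need $a\to1$ as $n$ grows. Coladangelo, Li, Slote, and Wu reached constant copy cost for typical targets by adding one joint measurement on $O(\log n)$ qubits, provided that $(1-b)/(1-a)$ exceeds about two [4]. Later work removed the joint measurement when this ratio is a sufficiently large constant [5,6].

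Cao and Bai solved the problem for product measurements at all fixed thresholds [1]. They found the complexity $\Theta(n^r)$, with $r$ growing logarithmically as the normalized gap closes. They also noted that joint measurements on a fixed partition into blocks restore constant cost. That construction entangles every qudit, and its blocks grow as the gap shrinks. Shallow randomized measurements provide other entangling schemes, with logarithmic depth for general fidelity estimation [7,8] and constant depth for stabilizer targets [9]. These results do not say how many gates are necessary, or whether one fixed depth serves all thresholds for typical targets.

We answer both questions for readout without feed-forward. When $r\ge1$, the first $\sqrt n$ gates per copy leave the order $n^r$ unchanged, and constant cost requires linearly many gates. Between these scales we give matching bounds. On a line, two layers of gates attain the whole tradeoff, while one layer cannot give constant cost at small gaps. We also determine the cost when feed-forward to one joint measurement is allowed.

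**Tolerant certification with a gate budget.**—Fix $d\ge2$ and $0<b<a\le1$. The target $|\psi\rangle\in(\mathbb C^d)^{\otimes n}$ is known, and $P=|\psi\rangle\langle\psi|$. Given independent copies of $\rho$, a valid protocol distinguishes $F(\rho)=\operatorname{Tr}(P\rho)\ge a$ from $F(\rho)\le b$, with both error probabilities at most $\delta$. Put

$$g=\frac{a-b}{1-b},\qquad r=\min\{j\ge0:\ g>\gamma_j(d)\},\tag{1}$$

where $\gamma_j(d)$ are the step points of Ref. [1], recalled in Sec. I of the Supplemental Material. For qubits, $\gamma_0,\gamma_1,\gamma_2$ equal $1/3,\ 1/10,\ 1/35$.

Under a *gate budget* $m$, each copy passes through a circuit with at most $m$ two-qudit gates, followed by single-qudit POVMs. Single-qudit gates and ancillas in product states are free. The circuit and POVMs may depend on the target, on random bits, and on earlier copies, but not on outcomes from the current copy. Gates are noiseless, stopping may be random, and classical computation is free.

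As in Ref. [1], $N_{\max}$ is the least deterministic cap on the number of copies, and $N_{\exp}\le N_{\max}$ is the least worst-case expected number. A family $(\mathcal G_n)$ of target sets is *Haar-typical* if its Haar measure tends to one. All bounds below hold as $n\to\infty$, uniformly over $\psi\in\mathcal G_n$ and $0<\delta\le\delta_\star$, for each fixed $\delta_\star<1/2$. Constants may depend on all fixed parameters.

**The exact gate–copy tradeoff.**—Our main result covers every budget up to $n$.

**Theorem 1 (Optimal copy complexity with $m$ gates).** *Fix $d,a,b$ and an integer $\Delta$. For each $n$, let $\Gamma_n$ be a connected graph on the qudits with maximum degree at most $\Delta$. There is a Haar-typical family on which, uniformly over gate budgets $0\le m\le n$, both $N_{\exp}$ and $N_{\max}$ are*

$$\Theta\!\left(\min\Big\{n,\frac{n^2}{m^2}\Big\}^{r}\log\frac1\delta\right).\tag{2}$$

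*The lower bound holds even if each copy may undergo an arbitrary joint POVM on any $2m$ qudits, in tensor product with single-qudit POVMs on the rest. The upper bound is attained by a nonadaptive protocol whose only entangling gates are one commuting set of controlled-phase gates on edges of $\Gamma_n$.*

On a line these gates form two layers. The scale $\sqrt n$ has a simple origin. The hard states are detected through an average of $n$ bounded variables, one per qudit. Under product readout this average fluctuates by $n^{-1/2}$. Entangling $2m$ qudits shifts it by at most $O(m/n)$, and the states differ only at order $r$ in the deviation.

The same estimate restricts the number of gates used in the entire experiment.

**Corollary 2.** *Suppose $r\ge1$. There is $c>0$, depending on $d,a,b,\delta_\star$, such that on a Haar-typical family the following holds. Every valid protocol that uses at most $cn$ two-qudit gates in total in each run, without feed-forward within a copy, has worst-case expected cost $\Omega(n^r\log(1/\delta))$.*

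At fixed $\delta$, Theorem 1 gives constant cost with $O(n)$ gates in total. A change in the constant in front of the total gate count therefore moves the cost from $\Theta(n^r)$ to $\Theta(1)$.

We next show that the second layer of gates is necessary.

**Theorem 3 (Bounded blocks).** *Fix $d$, $\Delta$, an integer $j\ge1$, and thresholds with*

$$g\le\frac{2}{d^{\Delta j}\,[(d+2)^j+d^j]}.\tag{3}$$

*Let $\Gamma_n$ have maximum degree at most $\Delta$. Suppose each copy is measured by a tensor product of arbitrary POVMs over a partition into cliques of $\Gamma_n$. The partition may change from copy to copy. Then $N_{\exp}=\Omega(n^j\log(1/\delta))$ on a Haar-typical family.*

A single layer of gates on $\Gamma_n$ is of this form. For qubits on a line, one layer thus requires $\Omega(n)$ copies when $g\le1/12$, and $\Omega(n^2)$ when $g\le1/160$.

Intervals of length at most $k$ on a line correspond to $\Delta=2k-2$, and Eq. (3) then holds whenever $g\le d^{-2kj}$. A fixed partition into such intervals has exponent asymptotic to $\log(1/g)/\log(d^k+1)$ as $g\to0$ [1]. Moving the blocks can therefore improve the exponent by at most a factor of two in this limit.

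Feed-forward changes the number of qudits that must be measured jointly.

**Theorem 4 (Feed-forward to one joint measurement).** *Fix $d,a,b$. On each copy, allow the protocol to choose a set $A$ of at most $k$ qudits and measure the others by a product POVM. It may then measure $A$ by an arbitrary POVM that depends on these outcomes. There is a Haar-typical family on which, uniformly over $0\le k\le n$, both $N_{\exp}$ and $N_{\max}$ are*

$$\Theta\!\left(\Big(1+\frac{n^r}{d^k}\Big)\log\frac1\delta\right).\tag{4}$$

The constant-copy test of Ref. [4] has this form. Theorem 4 extends constant cost to every positive gap and identifies the necessary size of the joint measurement. Table I compares the models.

**Table I.** Optimal copy complexity at fixed $\delta$ when $r\ge1$.

| Readout of one copy | Copies | Condition for constant cost |
|---|---|---|
| Product measurement [1] | $n^r$ | never |
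| $m$ gates, no feed-forward | $\min\{n,(n/m)^2\}^r$ | $m=\Omega(n)$ |
| Feed-forward to $k$ qudits | $1+n^r/d^k$ | $k\ge r\log_d n-O(1)$ |

**Discussion.**—The step points of Ref. [1] continue to govern certification well beyond product readout. A gate budget only replaces the base $n$ by $\min\{n,(n/m)^2\}$. For example, qubit thresholds $(a,b)=(0.953,0.95)$ give $g=0.06$ and $r=2$. The cost is $\Theta(n^2)$ with $\sqrt n$ gates per copy and $\Theta(n)$ with $n^{3/4}$ gates. One full layer on a line still needs $\Omega(n)$ copies, while two layers need $\Theta(1)$.

The constants in our two-layer test grow rapidly as $g\to0$, and we have not optimized them. The exact exponent for one layer remains open. So does the optimal gate count when feed-forward is allowed, since Theorem 4 counts jointly measured qudits rather than gates.

---

# Supplemental Material

## I. Notation and quoted results

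Put $D=d^n$, $\alpha=1/(d+1)$, and $P_s=|s\rangle\langle s|$. The letters $W,V$ range over the $D^2$ Weyl strings, and $|W|$ is the size of the support of $W$. For a unit vector $s$,

$$\pi_s(W)=D^{-1}|\langle s|W|s\rangle|^2$$

is a probability distribution. It factors across every tensor factorization of $s$. The purity of the marginal of $s$ on a set $S$ satisfies

$$\operatorname{Pur}_s(S)=d^{-|S|}\sum_{\operatorname{supp}W\subseteq S}|\langle s|W|s\rangle|^2=\operatorname{Pur}_s(S^c).\tag{S1}$$

Write $q_M^\rho$ for the outcome distribution of a POVM $M$ on $\rho$. A rank-one POVM has the form $M(\mathrm ds)=DP_s\,\nu(\mathrm ds)$, where $\nu$ is a probability measure with $\int P_s\,\mathrm d\nu=\mathbb I/D$. Define

$$\mathcal D_M(X)=D\int P_s\operatorname{Tr}(P_sX)\,\mathrm d\nu,\qquad Q_M(X)=D\operatorname{Tr}[X\mathcal D_M(X)].$$

For Hermitian $X$ we have $(\operatorname{Tr}P_sX)^2\le\operatorname{Tr}P_sX^2$. Hence $0\preceq\mathcal D_M\preceq\mathrm{id}$ and $Q_M(X)\le D\operatorname{Tr}X^2$.

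A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event is *overwhelming* if its complement has negligible probability. Polynomially many such events, with uniform bounds, may be intersected.

We write $\psi=z/\|z\|$, with $z$ a standard complex Gaussian vector in $\mathbb C^D$. By Chebyshev's inequality, $|\|z\|^2/D-1|\le D^{-1/4}$ is overwhelming. Our scores are functions of $z$. The radius is independent of $\psi$, so for each $n$ we can fix a radius at which the conditional failure probability is at most the overall one. The scores then depend only on the target, and our overwhelming events define a Haar-typical family.

For a real polynomial $p$ with $p(0)=1$, let $\ell\le0\le u$ be the infimum and supremum of $\alpha^wp(w)$ over integers $w\ge1$. The step point $\gamma_j$ is the minimum of $(u-\ell)/(1-\ell)$ over $\deg p\le j$. Besides the upper bound of Ref. [1] for product measurements, we use three known results.

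**Fact A** ([1], Theorem S5 and the identities following it). *For each $j\ge0$, there are distinct positive integers $k_1,\dots,k_{j+1}$ and real weights $\mu_1,\dots,\mu_{j+1}$, $\mu_\infty\ne0$, such that*

$$\sum_i\mu_i+\mu_\infty=1,\qquad\sum_i\mu_i\alpha^{k_i}\binom{k_i}{h}=\mathbf 1_{h=0}\quad(0\le h\le j).\tag{S2}$$

*The positive weights, including $\mu_\infty$ if it is positive, sum to $1/\gamma_j$.*

For real coefficients $c_W$, define

$$B_c=D^{-1}\sum_Wc_W(Wzz^\dagger W^\dagger-\mathbb I),\qquad C_c=\sum_Wc_W|\Phi_W\rangle\langle\Phi_W|,$$

where $|\Phi_W\rangle=(\mathbb I\otimes W)D^{-1/2}\sum_i|i,i\rangle$. Let $\mathsf T$ transpose the first factor.

**Fact B** ([1], Lemma S9). *For a universal constant $C$,*

$$\mathbb E\|B_c\|\le C\log(2D)\max\Big\{\Big(D^{-1}\sum_Wc_W^2\Big)^{1/2},\ \max_W|c_W|,\ \|C_c^{\mathsf T}\|\Big\}.$$

**Fact C.** *Let $\rho_1,\rho_2$ lie in opposite promise classes. If a valid protocol applies the POVM $M_t$ to copy $t$ and stops after $N$ copies, then*

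$$\mathbb E_{\rho_1}\sum_{t\le N}D_{\rm KL}(q_{M_t}^{\rho_1}\|q_{M_t}^{\rho_2})\ge L_\delta:=(1-2\delta)\log\frac{1-\delta}{\delta}.\tag{S3}$$

This is the standard change-of-measure inequality; see Ref. [10] and Lemma S20 of Ref. [1]. It follows from the chain rule on truncated records and data processing, and it uses no structure of the POVMs. For $\delta\le\delta_\star$, we have $L_\delta=\Theta(\log(1/\delta))$.

## II. Uniform moment bounds

The two lemmas in this section adapt the operator estimates of Ref. [1] to the forms needed here. Put $w_0=\lfloor\sqrt n\rfloor$ and $F_W(\rho)=\langle\psi|W^\dagger\rho W|\psi\rangle\ge0$.

**Lemma S1.** *Suppose that, for fixed $C$ and $\kappa<1$,*

$$|c_W|\le C\kappa^{|W|},\qquad D^{-1}\sum_W|c_W|\le n^C,\qquad\|C_c^{\mathsf T}\|\le n^C\kappa^n.$$

*With overwhelming probability, the following hold for all states $\rho$, up to uniformly negligible errors:*

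$$\operatorname{Tr}(\rho B_c)=\sum_{|W|\le w_0}c_WF_W(\rho),\qquad\sum_{|W|\le w_0}F_W(\rho)\le1.\tag{S4}$$

*Proof.* There are $m_0=e^{o(n)}$ strings of weight at most $w_0$. Apply Fact B to the remaining coefficients. Their maximum is at most $C\kappa^{w_0}$, and their normalized square sum is at most $Cn^C\kappa^{w_0}$. Each Bell projector has partial-transpose norm $1/D$, so their third parameter is at most $n^C\kappa^n+Cm_0/D$. By Markov's inequality, the high-weight part of $B_c$ is negligible with overwhelming probability.

In the low-weight part, replace $zz^\dagger/D$ by $P$ and drop the identity terms. The error is $O(m_0D^{-1/4})$. This proves the first relation.

Every off-diagonal entry of the Gram matrix of the vectors $W\psi$ has second moment $1/(D+1)$. The low-weight Gram matrix is therefore within $D^{-1/4}$ of the identity, except with probability $m_0^2D^{-1/2}$. Its norm equals $\|\sum_{|W|\le w_0}WPW^\dagger\|$, which gives the second relation. ∎

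Let $\Xi$ range over the loopless 6-regular multigraphs on $\{1,2,3,4\}$ that contain the cycle $12,23,34,41$. For a distribution $\nu$ of unit vectors in dimension $D_0$, define

$$\mathcal J_\Xi(\nu)=D_0^4\;\mathbb E\prod_{\{i,j\}\in\Xi}|\langle s_i|s_j\rangle|,$$

with independent $s_i\sim\nu$. This quantity is multiplicative under tensor products. Colons denote Wick ordering in $z$, so that ${:}|\xi|^4{:}=|\xi|^4-4|\xi|^2+2$ for a standard complex Gaussian $\xi$.

**Lemma S2.** *(i) The Haar distribution on one qudit has $\kappa_d:=\max_\Xi\mathcal J_\Xi<1$.*

*(ii) The operator $Z=D\int P_s\,{:}|\langle s|z\rangle|^4{:}\,\mathrm d\nu$ satisfies $\mathbb E\operatorname{Tr}Z^4\le8!\max_\Xi\mathcal J_\Xi(\nu)$.*

*Proof.* For Haar $s$ and any unit vector $v$,

$$m_6:=\mathbb E|\langle s|v\rangle|^6=\frac{6}{d(d+1)(d+2)}\le d^{-2}.$$

By Hölder's inequality, integrating out a vertex with $h$ remaining edges costs at most $m_6^{h/6}$. The twelve edges give $m_6^2$. At vertex 1 the inequality is almost surely strict, because $|\langle\cdot|s_2\rangle|$ and $|\langle\cdot|s_4\rangle|$ are not proportional. The other factors are almost surely positive. There are finitely many graphs, so (i) follows.

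For (ii), expand the fourth power. By Wick's theorem [11], the Gaussian expectation is a sum over at most $8!$ pairings, with no pair inside one Wick-ordered factor. Each pairing contributes eight overlaps, four at each vertex. The trace of the four projectors supplies the cycle. ∎

## III. Scores and achievable budgets

Fix a polynomial $p(w)=\sum_{j=0}^rp_j\binom wj$ attaining $\gamma_r$, with envelope $[\ell,u]$ and $p_0=1$. Since $g>\gamma_r$, we have $u<1$ and

$$\epsilon_0:=[a+\ell(1-a)]-[b+u(1-b)]=(1-b)(1-\ell)(g-\gamma_r)>0.$$

Suppose a score $Y$, obtained from a bounded number of copies, has variance at most $\mathsf V\ge1$ for all $\rho$. Suppose also that, with $F=F(\rho)$,

$$F+\ell(1-F)-\epsilon_0/4\le\mathbb EY\le F+u(1-F)+\epsilon_0/4.\tag{S5}$$

Both bounds increase with $F$, so the means in the two promise classes are separated by $\epsilon_0/2$. A median of means then gives $N_{\max}=O(\mathsf V\log(1/\delta))$.

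### A. Graph states on a tree

Call $\nu$ *invariant* if it is unchanged by products of single-qudit unitaries. It then defines a rank-one POVM. By Schur's lemma, $\mathcal D_M(W)=c_WW$, where

$$c_W=\int|\langle s|W|s\rangle|^2\,\mathrm d\nu$$

depends only on $S=\operatorname{supp}W$. We write it as $c(S)$ and call $c$ the *profile* of $\nu$. Equation (S1) is an invertible triangular relation between the profile and the average purities, as used in Ref. [12]. For product states, $c(S)=\alpha^{|S|}$.

Define the phase $\chi$ by $VWV^\dagger=\chi(V,W)W$. Expanding $P_s$ in $\operatorname{Tr}(P_sWP_sW^\dagger)$ gives $c_W=D^{-1}\sum_Vc_V\chi(V,W)$. Consequently,

$$\mathcal D_M(X)=D^{-1}\sum_Vc_VVXV^\dagger,\qquad\sum_Vc_V=D,\qquad C_c^{\mathsf T}=D\int P_s\otimes P_s\,\mathrm d\nu.\tag{S6}$$

Let $\omega=e^{2\pi i/d}$ and $\mathrm{CZ}|x,y\rangle=\omega^{xy}|x,y\rangle$. Fix a tree with vertex set $I$. For a subset $G$ of its edges, put $|G\rangle=\prod_{e\in G}\mathrm{CZ}_e^{-1}|+\rangle^{\otimes I}$. Let $\nu_G$ be the distribution of this state after independent single-qudit Haar rotations, and let $c_G$ be its profile. The corresponding POVM is performed by random local rotations, CZ gates on $G$, and Fourier-basis readout.

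**Lemma S3.** *Every invariant profile on $I$ is a unique linear combination of the profiles $c_G$. The coefficients sum to one.*

*Proof.* Let $\partial S$ be the set of tree edges with exactly one end in $S$. Write the purity as a sum over two replicas and pass to the differences of the replica variables. With $x$ uniform on $\mathbb Z_d^I$, this gives

$$\operatorname{Pur}_G(S)=\mathbb E_x\prod_{vv'\in G\cap\partial S}\omega^{x_vx_{v'}}=\sum_{E\subseteq G}\tau(E)\,\mathbf 1[E\subseteq\partial S],$$

where $\tau(E)=\mathbb E_x\prod_{vv'\in E}(\omega^{x_vx_{v'}}-1)$.

Averaging over a leaf of $E$ with neighbor $v$ produces $\mathbf 1[x_v=0]-1$. If $v$ lies on another edge of $E$, the factor of that edge vanishes at $x_v=0$. Removing the leaf therefore only changes the sign. An isolated edge contributes $1/d-1$. Hence $\tau(E)\ne0$ for every $E$.

On a tree, $S\mapsto\partial S$ is a bijection from complementary pairs of vertex sets to edge sets. The indicators $\mathbf 1[E\subseteq\partial S]$ thus form a basis of the functions invariant under $S\mapsto I\setminus S$. By triangularity, so do the functions $\operatorname{Pur}_G$. Every average purity function has this invariance, and Eq. (S1) transfers the conclusion to profiles. Evaluation at $S=\varnothing$ gives the sum of the coefficients. ∎

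### B. The test with a gate budget

**Proposition S4.** *Let $r\ge1$, and let $\Gamma_n$ be as in Theorem 1. With overwhelming probability, for every $\sqrt n\le m\le n$ there is a score satisfying Eq. (S5) with variance $O((n/m)^{2r})$. It uses at most $m$ CZ gates per copy, all on edges of $\Gamma_n$.*

The idea is to differentiate the profile with respect to the probability of a long-range Bell measurement; the Bell-pair profile appears in Ref. [13]. Lemma S3 expresses these derivatives through nearest-neighbor measurements. We evaluate them by finite differences, as in Richardson extrapolation [14].

*Proof. Step 1: windows.* Let $L\ge2$ be a constant chosen below, and put $L'=(\Delta+1)L$. Root a spanning tree of $\Gamma_n$. Repeatedly remove an inclusion-minimal descendant subtree with at least $L$ vertices; it has at most $\Delta L$ vertices. Attach the final remainder, of size less than $L$, to the last removed piece. This partitions the qudits into trees, called windows, with sizes in $[L,L']$. Identify each window with one of finitely many labeled trees, its type.

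Let $\theta$ have one coordinate for each type and each nonempty edge subset $G$ of that type. The number of coordinates does not depend on $n$. For $\theta\ge0$ with $\|\theta\|_1\le1$, let each window independently use $\nu_G$ with the probability specified by $\theta$, and use $\nu_\varnothing$ otherwise. The resulting profile is

$$C_S(\theta)=\prod_I\Big[\alpha^{|S\cap I|}+\sum_{G\ne\varnothing}\theta_{\mathrm{type}(I),G}\big(c_G(S\cap I)-\alpha^{|S\cap I|}\big)\Big].$$

This polynomial is defined for all complex $\theta$. Windows disjoint from $S$ contribute one. If $\|\theta\|_1\le\eta_0:=\alpha^{L'}/2$, a window meeting $S$ in $h\ge1$ sites contributes at most $\frac32\alpha^h\le2^{-h}$ in modulus. Thus

$$|C_S(\theta)|\le2^{-|S|}\qquad(\|\theta\|_1\le\eta_0).\tag{S7}$$

*Step 2: an auxiliary ensemble.* In each window, choose a uniformly random maximum matching of the complete graph on its vertices. Independently make each matched pair maximally entangled with probability $t$. Leave all other sites in product states, and apply local Haar rotations. This ensemble is used only in the analysis.

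A pair with one site in $S$ contributes $\alpha(1-t)$ to the profile. A pair with both sites in $S$ contributes

$$(1-t)\alpha^2+\frac{t}{d^2-1}=\alpha^2\Big(1+\frac{2t}{d-1}\Big).$$

An unmatched site in $S$ contributes $\alpha$.

Put $w=|S|$. Given the matchings, the profile equals $\alpha^w(1-t)^w$ unless $S$ contains a matched pair or an unmatched site. This exception has probability at most $w^2/(L-1)$. In all cases, the coefficient of $t^j$ has modulus at most $\alpha^w(2w)^j$. The averaged profile $\tilde c_t$ therefore satisfies

$$\Big|\sum_{j=0}^r(-1)^jp_j\,[t^j]\tilde c_t(S)-\alpha^wp(w)\Big|\le\frac{2w^2\alpha^w}{L-1}\sum_{j=0}^r|p_j|(2w)^j.\tag{S8}$$

Choose $L$ so that the right side is at most $\epsilon_0/16$ for every $w$.

*Step 3: finite differences.* Apply Lemma S3 to each window type. It gives a polynomial curve $\theta(t)$, independent of $n$, with $\theta(0)=0$ and $C_S(\theta(t))=\tilde c_t(S)$. The coordinates of this curve may be negative. By the chain rule, the sum on the left of Eq. (S8) equals $(\mathsf DC_S)(0)$. Here $\mathsf D$ is a differential operator of order at most $r$, with constant term one and coefficients independent of $n$ and $S$.

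Replace each derivative in $\mathsf D$ by a forward difference with step $h=\eta m/n$, where $\eta>0$ is a small constant. Equation (S7) and Cauchy's estimates bound all derivatives of order at most $r+1$ on $\|\theta\|_1\le\eta_0/2$, uniformly in $n$ and $S$. The replacement error is therefore $O(h)$.

For small enough $\eta$, we obtain weights $\phi_\beta=O(h^{-r})$, indexed by nonnegative integer vectors with $|\beta|\le r$. The combination $\hat c(S)=\sum_\beta\phi_\beta C_S(h\beta)$ satisfies

$$\hat c(\varnothing)=1,\qquad\hat c(S)\in[\ell-\epsilon_0/8,\ u+\epsilon_0/8]\quad(S\ne\varnothing).\tag{S9}$$

All the points $h\beta$ are nonnegative and close to zero, so they describe actual measurements.

*Step 4: moments.* Measure one copy with parameter $\theta=h\beta$, and assign to the outcome $s$ the linear cross-entropy score

$$f(s)=|\langle s|z\rangle|^2-1.$$

By Eq. (S6), its mean is $\operatorname{Tr}(\rho B_c)$, where $c_W=C_{\operatorname{supp}W}(\theta)$.

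Both $\|C_c^{\mathsf T}\|$ and $\mathcal J_\Xi$ factor over windows. At $\theta=0$, the factors for a window $I$ are $(2\alpha)^{|I|}$ and at most $\kappa_d^{|I|}$, respectively. They are continuous in $\theta$, and there are finitely many types. After decreasing $\eta$, all these factors are at most a constant smaller than one. There are at least $n/L'$ windows, so both products are exponentially small.

Together with Eqs. (S6) and (S7), this verifies the hypotheses of Lemma S1. Also, $\|Z\|\le1$ with overwhelming probability, by Lemma S2 and Markov's inequality. The identity

$$f^2=1+2f+{:}|\langle s|z\rangle|^4{:}$$

shows that the second-moment operator is $\mathbb I+2B_c+Z\preceq5\,\mathbb I$ for large $n$.

*Step 5: the gate cap.* The number of gates is a sum of independent variables in $[0,L']$. Its mean is at most $nrh\le m/2$ for small $\eta$. By a Chernoff bound, it exceeds $m$ with probability $e^{-\Omega(m)}$, which is negligible. In that event, discard the copy and set $f=0$. This does not increase the second moment. By Cauchy–Schwarz, it changes the mean negligibly.

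Finally, use one copy for each $\beta$ and set $Y=\sum_\beta\phi_\beta f_\beta$. Its variance is $O(h^{-2r})$. Since $h^{-r}$ is polynomially bounded, negligible errors remain negligible in this sum. Equations (S4) and (S9), with $F_{\mathbb I}=F$, give Eq. (S5). A union bound over $m$ and $\beta$ completes the proof. ∎

### C. The test with feed-forward

**Proposition S5.** *Let $r\ge1$. With overwhelming probability, for every $k$ with $K:=d^k\le dn^r$, the model of Theorem 4 admits a score satisfying Eq. (S5) with variance $O(1+n^r/K)$.*

*Proof.* Let $A$ be the last $k$ qudits, and put $n'=n-k$ and $D'=d^{n'}$. Measure the other qudits in independent Haar-random bases, obtaining the product vector $s$. Below, $\mathbb E_s$ refers to Haar-random bases with uniform outcomes.

Let $\Pi_s(J)$ be the tensor product of $\mathbb I-P_{s_i}$ for $i\in J$ and $P_{s_i}$ elsewhere. These projectors are mutually orthogonal. We use the kernel of Ref. [1],

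$$H_s=\sum_{j=0}^rd^{-j}p_j\sum_{|J|=j}\Pi_s(J),\qquad\operatorname{Tr}H_s^2=O(n^r),$$

but take only a partial trace:

$$X(H)=K^{-1}\operatorname{Tr}_{A^c}\big[(H\otimes\mathbb I)(zz^\dagger-\mathbb I)\big].$$

Measure the Hermitian observable $X(H_s)$ on $A$, and use its outcome as the score.

On one qudit, the Haar second moment gives

$$d^2\,\mathbb E_s[P_s\operatorname{Tr}(P_sR)]=R+\alpha\sum_{V\ne\mathbb I}VRV^\dagger,$$

$$d^2\,\mathbb E_s[P_s\operatorname{Tr}((\mathbb I-P_s)R)]=d\alpha\sum_{V\ne\mathbb I}VRV^\dagger.$$

Tensoring these identities shows that $D'\,\mathbb E_s[P_s\otimes X(H_s)]=B_c$. Here $c_W=\alpha^{|W|}p(|W|)$ if $W$ is supported outside $A$, and $c_W=0$ otherwise. Likewise, $H_s^2$ gives $B_{c'}$, with $p(w)$ replaced by $\sum_jd^{-j}p_j^2\binom wj$.

Both sequences satisfy the hypotheses of Lemma S1. They are $O(2^{-|W|})$, and their absolute sums are $O(n^rD')$. Outside $A$, the operator $C_c^{\mathsf T}$ is $D'\,\mathbb E_s[H_s\otimes P_s]$. Each of its $O(n^r)$ terms has norm $O((2\alpha)^{n'-r})$, and the factor on $A$ has norm $1/K$. The same holds for $c'$. Equation (S4) now gives Eq. (S5), as well as $\|B_{c'}\|=O(1)$.

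For the second moment, write $z=\sum_xz_x\otimes|x\rangle$, so that $X(H)_{xy}=K^{-1}{:}z_y^\dagger Hz_x{:}$. A product of two entries has two single contractions and one double contraction. Summing over the inner index gives

$$X(H)^2=\frac{\operatorname{Tr}H^2}{K}\,\mathbb I+X(H^2)+\frac{\operatorname{Tr}X(H^2)}{K}\,\mathbb I+R(H),$$

where

$$R(H)_{xv}=K^{-2}\sum_y{:}(z_y^\dagger Hz_x)(z_v^\dagger Hz_y){:}.$$

Set $H=H_s$ and apply $D'\,\mathbb E_s[P_s\otimes\,\cdot\,]$. The first term has norm $O(n^r/K)$. The next two become $B_{c'}$ and $K^{-1}\operatorname{Tr}_A(B_{c'})\otimes\mathbb I$, each of norm $O(1)$.

For the last term, expand $H_s$ in the recorded product basis. This gives polynomially many terms $Z'\otimes|x\rangle\langle v|$ with bounded coefficients, where

$$Z'=D'\,\mathbb E_s\big[P_s\,{:}\bar\xi_1\xi_2\bar\xi_3\xi_4{:}\big].$$

Each $\xi_i$ is an amplitude of $z$ in a product unit vector. Outside $A$, these four vectors agree with $s$ except on a fixed set of at most $2r$ sites. Repeat the expansion in Lemma S2(ii), bounding the overlaps on those sites and on $A$ by one. It gives

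$$\mathbb E\operatorname{Tr}\big[(Z'Z'^\dagger)^2\big]\le8!\,d^{8r}\kappa_d^{\,n'-2r}.$$

By Markov's inequality and a union bound, the last term is negligible with overwhelming probability. ∎

## IV. Hard states and uniform distinguishability bounds

### A. From signed Weyl maps to state pairs

Consider a map $\mathcal N(X)=\sum_V\xi_VVXV^\dagger$ with real, target-independent coefficients and $\xi_{\mathbb I}=1$. Define its eigenvalues by $\mathcal N(W)=\lambda_WW$, and put

$$Z_*=\frac{\|\xi\|_1+|\lambda_{\mathbb I}|}{2}.$$

Let $\mathcal B_n$ be the class of rank-one POVMs that factor over some partition into parts of size at most $n/50$. For $M\in\mathcal B_n$, set

$$\mathcal E(M)=\int\mathbb E_{W\sim\pi_s}|\lambda_W|^2\,\nu(\mathrm ds).$$

The next proposition extends the calibration and covering arguments of Ref. [1] to entangled measurement vectors and general signed maps.

**Proposition S6.** *Suppose $\|\xi\|_1\le\Lambda$ and $|\lambda_{\mathbb I}|\ge1/\Lambda$ for a fixed $\Lambda$, and suppose $g\le1/Z_*$. With overwhelming probability, there are states $\rho_1,\rho_2$ in opposite promise classes such that*

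$$D_{\rm KL}(q_M^{\rho_1}\|q_M^{\rho_2})\le C\,Q_M(\rho_1-\rho_2)\quad\text{for every rank-one }M,\tag{S10}$$

$$Q_M(\rho_1-\rho_2)\le C\big[\mathcal E(M)+D^{-1/5}\big]\quad\text{for every }M\in\mathcal B_n.\tag{S11}$$

*Proof.* Put $\mathcal N_0(X)=\mathcal N(X)-\lambda_{\mathbb I}\operatorname{Tr}(X)\,\mathbb I/D$. Collecting its positive and negative terms gives

$$\mathcal N_0(P)=Z_*(\sigma_H-\sigma_L),$$

where $\sigma_H$ and $\sigma_L$ are states. The state $\sigma_H$ contains $P$ with weight $1/Z_*$. One of the two contains $\mathbb I/D$ with weight $|\lambda_{\mathbb I}|/Z_*$.

The state $\sigma_L$ is a mixture of states $VPV^\dagger$ with $V\ne\mathbb I$ and possibly $\mathbb I/D$. Its fidelity $f_L$ has mean at most $1/D$, so $f_L\le D^{-3/4}$ with overwhelming probability. Set

$$b'=\frac{b-f_L}{1-f_L},\qquad\rho_H=bP+(1-b)\sigma_H,\qquad\rho_L=b'P+(1-b')\sigma_L.$$

Then $F(\rho_L)=b$ and $F(\rho_H)\ge b+(1-b)/Z_*\ge a$.

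Let $\rho_2$ be the state with the maximally mixed component, and let $\rho_1$ be the other. The outcome density of $\rho_2$ relative to $\nu$ is at least $(1-b)/\Lambda^2$. The inequality $D_{\rm KL}\le\chi^2$ proves Eq. (S10). Moreover,

$$\rho_H-\rho_L=\frac{1-b}{Z_*}\mathcal N_0(P)+(b-b')(P-\sigma_L),\qquad0\le b-b'\le2D^{-3/4}.$$

The second term has $Q_M=O(D^{-1/2})$. It remains to bound $Q_M(\mathcal N_0(P))$.

Fix $M$, and put $T_s=\mathcal N_0^*(P_s)$, a traceless Hermitian operator. Define

$$R_M=\int(z^\dagger T_sz)^2\,\mathrm d\nu=(\|z\|^2/D)^2\,Q_M(\mathcal N_0(P)).$$

Weyl orthogonality gives $\mathbb ER_M=\int\operatorname{Tr}T_s^2\,\mathrm d\nu\le\mathcal E(M)$. By Wick's theorem,

$$\operatorname{Var}R_M=\iint\Big[2(\operatorname{Tr}T_sT_{s'})^2+2\operatorname{Tr}(T_sT_{s'}T_sT_{s'})+4\operatorname{Tr}(T_s^2T_{s'}^2)\Big]\mathrm d\nu\,\mathrm d\nu.$$

The Weyl-conjugation coefficients $\xi'_V=\xi_V-\lambda_{\mathbb I}/D^2$ of $\mathcal N_0$ have absolute sum at most $2\Lambda$. Since $\mathcal D_M\preceq\mathrm{id}$,

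$$\int(\operatorname{Tr}T_sT_{s'})^2\,\nu(\mathrm ds)\le\frac{\operatorname{Tr}[\mathcal N_0(T_{s'})^2]}{D}\le\frac{(2\Lambda)^4}{D}.$$

Operator convexity of the square gives $T_s^2\preceq2\Lambda\sum_V|\xi'_V|V^\dagger P_sV$. Hence $\int T_s^2\,\mathrm d\nu\preceq(2\Lambda)^2\,\mathbb I/D$. Using also $|\operatorname{Tr}(T_sT_{s'}T_sT_{s'})|\le\operatorname{Tr}(T_s^2T_{s'}^2)$, we obtain

$$\operatorname{Var}R_M\le8(2\Lambda)^4/D.$$

The variable $R_M$ is a Gaussian polynomial of degree four. Hypercontractivity [11] gives $\|R_M-\mathbb ER_M\|_q\le q^2\sqrt{\operatorname{Var}R_M}$ for $q\ge2$. Taking $q$ to be a small multiple of $D^{1/8}$ yields

$$\Pr\{R_M>\mathcal E(M)+D^{-1/4}\}\le\exp(-cD^{1/8}).\tag{S12}$$

Both $Q_M$ and $\mathcal E(M)$ depend only on $\mathcal D_M$, which is a tensor product of contractions. Each factor has at most $d^{4n/50}=D^{2/25}$ real parameters. Cover the possible factors to operator-norm accuracy $D^{-2}$, using factors that arise from POVMs. Including the at most $n^n$ partitions, the resulting net has logarithmic size $O(n^2D^{2/25})=o(D^{1/8})$.

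Equation (S12) therefore gives a simultaneous bound on the net. Passing to a net point changes $\mathcal D_M$ by at most $nD^{-2}$. It changes $Q_M(\mathcal N_0(P))$ and $\mathcal E(M)$ by $O(n/D)$. Finally, $(\|z\|^2/D)^2\ge1/2$ with overwhelming probability. This proves Eq. (S11). ∎

### B. Few entangled qudits

Let $e_i$ be the channel that applies a uniformly random nonidentity Weyl operator at site $i$. Its eigenvalue on $W$ is $x_i=1$ if $W_i=\mathbb I$, and $x_i=-1/(d^2-1)$ otherwise.

**Lemma S7.** *Suppose $r\ge1$. There is a map satisfying the hypotheses of Proposition S6 such that*

$$\mathbb E_{W\sim\pi_s}|\lambda_W|^2\le C\max\{1/n,\ k^2/n^2\}^r$$

*whenever $s$ is the tensor product of a vector on a set $A$ of at most $k$ qudits and single-qudit vectors elsewhere.*

*Proof.* Use Fact A with $j=r-1$. Let $U_h$ denote the average of the product of its arguments over all $h$-subsets of $[n]$. Set

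$$\mathcal N=\mathrm{id}-\sum_i\mu_iU_{k_i}(e_1,\dots,e_n).$$

Then $\xi_{\mathbb I}=1$ and $\lambda_{\mathbb I}=\mu_\infty\ne0$. The norm $\|\xi\|_1=1+\sum_i|\mu_i|$ is constant. Also $Z_*=1/\gamma_{r-1}$, and $g\le\gamma_{r-1}$ by the definition of $r$.

Put $y_i=x_i-\alpha$, so that $|y_i|\le1$. We have $U_{k_i}(x)=\sum_h\binom{k_i}h\alpha^{k_i-h}U_h(y)$. By Eq. (S2), all terms of $\lambda_W$ with $h<r$ cancel. Thus $\lambda_W$ is a fixed finite linear combination of the $U_h(y)$ with $h\ge r$.

For $i\notin A$, the factors $W_i$ are independent under $\pi_s$, and each equals $\mathbb I$ with probability $1/d$. Hence these $y_i$ are independent with mean zero. Split each $h$-subset into $l$ sites in $A$ and $h-l$ sites outside. Bound the first sum pointwise, and use orthogonality for the second:

$$\|U_h(y)\|_{L^2(\pi_s)}\le\binom nh^{-1}\sum_{l=0}^hk^l\,n^{(h-l)/2}\le C_h\Big(\frac kn+\frac1{\sqrt n}\Big)^h.$$

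Summing over the finitely many $h\ge r$ proves the claim. ∎

### C. Bounded blocks

The cancellation below is the vanishing of an odd shadow enumerator of a pure state [15]. We use it to build one map that works for all clique partitions.

**Lemma S8.** *Under the assumptions of Theorem 3, there is a map satisfying the hypotheses of Proposition S6 such that $\mathbb E_{W\sim\pi_s}|\lambda_W|^2=O(n^{-j})$ for every $s$ that factors over a partition into cliques of $\Gamma_n$.*

*Proof.* Greedily choose a set $\mathcal I$ of $\Omega(n)$ vertices at pairwise distance at least four. For $i\in\mathcal I$, define

$$\mathcal A_i=\big(\mathrm{id}-(d+1)e_i\big)\prod_{v\sim i}\big(\mathrm{id}+(d-1)e_v\big),$$

and set

$$\mathcal N=\binom{|\mathcal I|}{j}^{-1}\sum_{J\subseteq\mathcal I,\ |J|=j}\ \prod_{i\in J}\mathcal A_i.$$

The closed neighborhoods are disjoint, so $\xi_{\mathbb I}=1$. Also,

$$\|\xi\|_1\le(d+2)^jd^{\Delta j},\qquad d^j\le|\lambda_{\mathbb I}|\le d^jd^{\Delta j}.$$

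Equation (3) therefore gives $g\le1/Z_*$.

The eigenvalue $A_i(W)$ of $\mathcal A_i$ is a constant multiple of

$$\big(1-d\,\mathbf 1[W_i=\mathbb I]\big)\prod_{v\sim i}\big(1+d\,\mathbf 1[W_v=\mathbb I]\big).$$

No clique meets two of the closed neighborhoods. The bounded variables $A_i$ are therefore independent under $\pi_s$.

Let $B$ be the block containing $i$. It lies within the closed neighborhood of $i$, and the expectation of $A_i$ factors over blocks. For $T\subseteq B$, Eq. (S1) applied to the pure state on $B$ gives

$$\mathbb E\prod_{v\in T}d\,\mathbf 1[W_v=\mathbb I]=\operatorname{Pur}(B\setminus T)=\operatorname{Pur}(T).$$

The factor belonging to $B$ is thus proportional to $\sum_{T\subseteq B}(-1)^{\mathbf 1[i\in T]}\operatorname{Pur}(T)$. This sum vanishes on pairing $T$ with $B\setminus T$. Hence $\mathbb EA_i=0$.

The products $\prod_{i\in J}A_i$ are consequently orthogonal, and

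$$\mathbb E|\lambda_W|^2\le C\binom{|\mathcal I|}{j}^{-1}=O(n^{-j}).\qquad∎$$

## V. Sequential information and optimal budgets

Spectral decomposition refines each POVM to a rank-one POVM with the same tensor structure. Refinement cannot decrease the KL divergence, so it suffices to bound rank-one measurements.

We also use one bound that holds for all measurements. Take $\rho_1=P$ and $\rho_2=bP+(1-b)\sigma$, where $\sigma$ is orthogonal to $P$. Since $\rho_2\succeq b\rho_1$, every POVM has divergence at most $\log(1/b)$. Fact C gives

$$N_{\exp}=\Omega(\log(1/\delta)).\tag{S13}$$

*Proof of Theorem 1.* For $r=0$ or $m\le\sqrt n$, the upper bound is Theorem 1 of Ref. [1], whose protocol is nonadaptive and uses no entangling gates. Otherwise it follows from Proposition S4.

For $r=0$ or $m>n/100$, Eq. (S13) is the required lower bound. Suppose that $r\ge1$ and $m\le n/100$. A circuit with $m$ two-qudit gates touches at most $2m$ system qudits. Its POVM is the tensor product of a POVM on those qudits and single-qudit POVMs on the rest. Any POVM of this form has a refinement in $\mathcal B_n$.

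Proposition S6 and Lemma S7 give one pair of states, independent of $m$, such that

$$D_{\rm KL}(q_M^{\rho_1}\|q_M^{\rho_2})\le C\max\{1/n,\ m^2/n^2\}^r\tag{S14}$$

for all these measurements. Fact C proves the lower bound. Intersecting the target sets used for the two bounds gives a single Haar-typical family. ∎

*Proof of Corollary 2.* Take $c\le1/100$, and let $m_t$ be the number of gates used on copy $t$. Since $\sum_tm_t\le cn$, we have $\sum_t(m_t/n)^{2r}\le c^{2r}$. Equations (S3) and (S14) give

$$L_\delta\le Cn^{-r}\,\mathbb E_{\rho_1}N+Cc^{2r}.$$

Choose $c$ so that $Cc^{2r}\le L_{\delta_\star}/2\le L_\delta/2$. ∎

*Proof of Theorem 3.* Cliques have at most $\Delta+1$ vertices, so the refined measurements belong to $\mathcal B_n$ for large $n$. Proposition S6 and Lemma S8 bound every one-copy divergence by $O(n^{-j})$. Apply Fact C. ∎

*Proof of Theorem 4.* The case $r=0$ follows from Ref. [1] and Eq. (S13). Let $r\ge1$. Proposition S5 gives the upper bound when $d^k\le dn^r$. For larger $k$, use only $\lceil r\log_dn\rceil$ qudits in the joint measurement.

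If $d^k>n^r$, Eq. (S13) gives the lower bound. Otherwise, use the pair from Proposition S6 and Lemma S7. Refine both stages of an allowed measurement $M$ to rank one. Let $M'$ be its first stage, with reference measure $\nu'$, and put $K=d^{|A|}$. For Hermitian $X$, write $X_s=\operatorname{Tr}_{A^c}[(P_s\otimes\mathbb I)X]$.

Whatever POVM is selected after the outcome $s$, its reference measure satisfies

$$\int\langle v|X_s|v\rangle^2\,\nu_s(\mathrm dv)\le\frac{\operatorname{Tr}X_s^2}{K}.$$

For the Haar POVM on $A$, the same integral equals $[\operatorname{Tr}X_s^2+(\operatorname{Tr}X_s)^2]/[K(K+1)]$. Integrating over $\nu'$ gives

$$Q_M(X)\le(K+1)\,Q_{M'\otimes\mathrm{Haar}}(X).$$

The measurement on the right belongs to $\mathcal B_n$, and $|A|=O(\log n)$. Equations (S10) and (S11), together with Lemma S7, bound the divergence of $M$ by $O(d^kn^{-r})$. Fact C completes the proof. ∎
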